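\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm,natbib,times}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{\sc Theorem}[section]
\newtheorem{definition}{\sc Definition}[section]
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\bm}[1]{\mathbf{#1}}
\newcommand{\wmin}{\omega^{\mathrm{min}}_{S^c}}

\begin{document}

\noindent{\LARGE\bf A one-coordinate proof that the weighted lasso\\[.1cm]
approximates the $\bs{\ell_0}$ oracle}

\vskip 1cm

\noindent
Weighted-$\ell_1$ regression is a cheap substitute for $\ell_0$ penalized
regression, and a theorem of Taddy bounds the distance between the two fits on
a fixed sample. This article gives a simpler proof. We use only the fact that
neither fit can be improved by changing a single coefficient. One trial move
for each fit bounds every coordinate's contribution to the squared distance,
and we add up these bounds. The argument needs no auxiliary lemma, no
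refitting, no projection matrices and no subgradients. It also lowers the
constant in the theorem from 4 to the best possible value of 1, and it bounds
the distance between the coefficients at the same time.
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section{Introduction}

Subset selection under an $\ell_0$ penalty is a natural benchmark for sparse
regression, but it is too expensive for large problems. A common alternative is
the lasso \citep{tib} with a separate penalty weight on each coefficient
\citep{zou,zouli}. In support of one such scheme, \citet[Theorem 3.1]{taddy}
shows that the weighted-$\ell_1$ fit is close to the $\ell_0$ fit when the
weights are small on the $\ell_0$ support and large enough elsewhere, and the
design satisfies a restricted eigenvalue condition.

The original proof, which is the only one we know in the literature, treats the
two estimators with different tools. The $\ell_0$ fit is compared to
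least-squares refits on enlarged supports, through a lemma on stagewise
regression that is proved in a supplement. The weighted-$\ell_1$ objective is
then evaluated at both solutions and expanded, and the cross term is reduced by
a projection identity. We replace both parts by one scalar inequality, which
holds for any penalty that is a sum over coefficients. The result is
\begin{itemize}
\item a proof that is {\it complete in itself}, with Cauchy--Schwarz as its
only outside fact;
\item a prediction bound that is {\it four times smaller}, and is attained; and
\item a bound on the {\it coefficients}, read from the same line as the
prediction bound.
\end{itemize}

Section \ref{sec:setup} defines the estimators. Section \ref{sec:main} reviews
related arguments and gives the proof. Section \ref{sec:scale} concerns the
scaling of the covariates, which the original statement leaves implicit: we
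show that the theorem is false without it, and give the form that holds for
every design.

\section{Two penalized estimators}
\label{sec:setup}

Fix a response $\bm{y}\in\mathbb{R}^n$ and an $n\times p$ design $\bm{X}$ with
columns $\bs{\chi}_j$. Following \citet{taddy}, $|\cdot|$ is the $\ell_1$ norm,
$\|\cdot\|$ is the $\ell_2$ norm, and the loss is
$l(\bs{\beta})=\frac12\|\bm{X}\bs{\beta}-\bm{y}\|^2$. Until Section
\ref{sec:scale} we take $\|\bs{\chi}_j\|^2\le n$, as holds for standardized
covariates.

Both estimators minimize an objective of the form
\begin{equation}\label{obj}
l(\bs{\beta})/n+\sum_{j=1}^p c_j(\beta_j).
\end{equation}
The {\it oracle} $\bs{\beta}^S$ is any minimizer under
$c_j(b)=\nu\,1_{\{b\neq0\}}$, where $\nu\ge0$. Its support is $S$, of size $s$.
The {\it weighted lasso} $\bs{\hat\beta}$ is any minimizer under
$c_j(b)=\lambda\omega_j|b|$, where $\lambda>0$ and $\omega_j\ge0$. A subscript
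$S$ or $S^c$ restricts a vector to those coordinates, and
$\wmin=\min_{j\notin S}\omega_j$.

\section{Comparison of the weighted-$\bs{\ell_1}$ and $\bs{\ell_0}$ fits}
\label{sec:main}

The optimality conditions for each problem are well known. For the oracle, they
say that the solution is a fixed point of hard thresholding; see \citet{bd},
\citet[Section 2.2]{jjl} and \citet{hm}. For the lasso, working from
first-order conditions instead of objective values is the established way to
obtain sharp constants \citep{klt,sz}. In particular, the constant 1 appears in
\citet[Lemma 3.1]{vdg} for the noiseless lasso, and in \citet[Theorem 1]{dhl}
for a projection of the lasso fit.

The closest earlier work is Lemma 1(ii) of \citet{hz}, which uses the
Karush--Kuhn--Tucker conditions to compare a weighted lasso with an arbitrary
sparse target. Our display (\ref{sum}) could be assembled from that lemma and
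the hard-thresholding characterization. The simplification here is that neither
solution has to be characterized: the little that we need from each comes from
a single substitution in the same inequality.

\subsection{Approximation one coordinate at a time}

We keep Taddy's design condition. It is a variant of that in \citet{brt}, and
we apply it in the standard way, as both of those papers do.

\begin{definition}\label{redef}
The restricted eigenvalue $\phi^2(L,S)$ is the minimum of
$\|\bm{X}\bm{v}\|^2/(n\|\bm{v}\|^2)$ over nonzero $\bm{v}$ in the cone
$|\bm{v}_{S^c}|\le L\sqrt{s}\,\|\bm{v}_S\|$.
\end{definition}

\noindent Taddy's theorem is the first bound below with its right side
multiplied by 4.

\begin{theorem}\label{thm}
Suppose that $\lambda\wmin>\sqrt{2\nu}$ and that $\phi^2(L,S)>0$ for
$L=\frac{\|\bs{\omega}_S\|}{\sqrt{s}}\big(\wmin-\sqrt{2\nu}/\lambda\big)^{-1}$.
Then
\begin{equation}\label{bound}
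\frac{\|\bm{X}(\bs{\hat\beta}-\bs{\beta}^S)\|^2}{n}
\le\frac{\lambda^2\|\bs{\omega}_S\|^2}{\phi^2(L,S)}
\qquad\text{and}\qquad
\|\bs{\hat\beta}-\bs{\beta}^S\|\le\frac{\lambda\|\bs{\omega}_S\|}{\phi^2(L,S)}.
\end{equation}
\end{theorem}

\begin{proof}
Let $r_j(\bs{\beta})=\bs{\chi}_j'(\bm{y}-\bm{X}\bs{\beta})/n$. Adding $t$ to
$\beta_j$ lowers $l/n$ by $t\,r_j(\bs{\beta})-t^2\|\bs{\chi}_j\|^2/(2n)$, so
any minimizer of (\ref{obj}) satisfies
\begin{equation}\label{move}
t\,r_j(\bs{\beta})-t^2/2~\le~c_j(\beta_j+t)-c_j(\beta_j)
\qquad\text{for all $j$ and $t$.}
\end{equation}
Write $\bm{v}=\bs{\hat\beta}-\bs{\beta}^S$, $r_j=r_j(\bs{\beta}^S)$ and
$\hat r_j=r_j(\bs{\hat\beta})$.

For the oracle, take $t=r_j$. The cost cannot rise if $j\in S$, and it rises by
at most $\nu$ otherwise, so
\begin{equation}\label{oracle}
r_j=0~~\text{on } S,\qquad |r_j|\le\sqrt{2\nu}~~\text{on } S^c.
\end{equation}
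For the weighted lasso, take $t=-\varepsilon v_j$ with $0<\varepsilon<1$. The
cost rises by at most $\varepsilon\lambda\omega_j|v_j|$, and on $S^c$, where
$\hat\beta_j=v_j$, it falls by exactly this amount. Dividing by $\varepsilon$
and letting $\varepsilon\to0$,
\begin{equation}\label{lasso}
-v_j\hat r_j\le\lambda\omega_j|v_j|~~\text{on } S,\qquad
-v_j\hat r_j\le-\lambda\omega_j|v_j|~~\text{on } S^c.
\end{equation}
Since $r_j-\hat r_j=\bs{\chi}_j'\bm{X}\bm{v}/n$, these bounds and
Cauchy--Schwarz on $S$ give
\begin{equation}\label{sum}
\frac{\|\bm{X}\bm{v}\|^2}{n}=\sum_j v_j(r_j-\hat r_j)
~\le~\lambda\|\bs{\omega}_S\|\|\bm{v}_S\|
-\big(\lambda\wmin-\sqrt{2\nu}\big)|\bm{v}_{S^c}|.
\end{equation}
The left side is nonnegative, so $|\bm{v}_{S^c}|\le L\sqrt{s}\,\|\bm{v}_S\|$.
Hence, by Definition \ref{redef} and (\ref{sum}),
\begin{equation}\label{last}
\phi^2(L,S)\,\|\bm{v}\|^2~\le~\|\bm{X}\bm{v}\|^2/n
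~\le~\lambda\|\bs{\omega}_S\|\|\bm{v}\|.
\end{equation}
The outer terms give the bound on $\|\bm{v}\|$, and substituting it on the
right gives the bound on $\|\bm{X}\bm{v}\|^2/n$.
\end{proof}

\noindent{\bf Remarks}

\vskip .2cm\noindent$\bullet$~~Neither constant can be improved. Take
$\bm{X}'\bm{X}=n\bm{I}$ and $\bm{y}=\bm{X}\bm{z}$, where
$z_j>\max\{\lambda\omega_j,\sqrt{2\nu}\}$ on a set $S$ and $z_j=0$ elsewhere.
Then $l(\bs{\beta})/n=\|\bs{\beta}-\bm{z}\|^2/2$, so the oracle is $\bm{z}$,
while $\hat\beta_j=z_j-\lambda\omega_j$ on $S$ and $\hat\beta_j=0$ on $S^c$.
Since $\phi^2(L,S)=1$, both bounds in (\ref{bound}) are equalities.

\vskip .2cm\noindent$\bullet$~~The oracle enters only through (\ref{oracle}).
The theorem therefore holds for every coordinatewise minimum of the $\ell_0$
objective, including those that coordinate descent can find. We do not use the
original assumption that $s<n$. Nor does it matter if $\bs{\beta}^S$ is the
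least-squares fit on a set $S$ that is larger than its support, because the
normal equations still give $r_j=0$ on $S$.

\vskip .2cm\noindent$\bullet$~~The prediction bound remains true for the larger
restricted eigenvalue that has $\|\bm{v}_S\|^2$ in its denominator. Just write
$\|\bm{v}_S\|$ for $\|\bm{v}\|$ at both ends of (\ref{last}).

\vskip .2cm\noindent$\bullet$~~If $S$ is empty then $L$ is undefined, but
(\ref{sum}) directly forces $\bs{\hat\beta}=\bs{\beta}^S=\bm{0}$. If $S^c$ is
empty, set $\wmin=\infty$ and $L=0$, and omit the $S^c$ terms from the proof.

\section{Covariate scaling}
\label{sec:scale}

\citet{taddy} mentions standardization when he introduces his notation, but he
does not list it among the hypotheses of the theorem. Some such condition is
necessary, even with the constant 4. Take $n=p=2$,
$\bm{X}=\sqrt2\,\mathrm{diag}(1,10)$ and $\bm{y}=\sqrt2\,[2,\,0.8]'$, so that
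\[
l(\bs{\beta})/n=\tfrac12(\beta_1-2)^2+\tfrac12(10\beta_2-0.8)^2.
\]
Let $\nu=1/2$, $\lambda=2$ and $\bs{\omega}=[0.1,\,1]'$. The two covariates can
lower $l/n$ by $2$ and by $0.32$, so $\bs{\beta}^S=[2,\,0]'$. The weighted
lasso is $\bs{\hat\beta}=[1.8,\,0.06]'$. We have $s=1<n$,
$\lambda\wmin=2>1=\sqrt{2\nu}$ and $\phi^2(L,S)=1$, and yet
\[
\|\bm{X}(\bs{\hat\beta}-\bs{\beta}^S)\|^2/n=0.40~>~0.16
=4\lambda^2\|\bs{\omega}_S\|^2/\phi^2(L,S).
\]

For a design on an arbitrary scale, only the threshold in (\ref{oracle})
changes. Indeed, (\ref{lasso}) is unaffected because the quadratic term
vanishes in the limit, and $r_j=0$ on $S$ by the normal equations. For
$j\notin S$, let $\bm{u}_j$ be the part of $\bs{\chi}_j$ orthogonal to the
columns in $S$, and put $h_j=\|\bm{u}_j\|^2/n\le\|\bs{\chi}_j\|^2/n$. Adding
$t\bm{u}_j$ to the oracle's fitted values requires at most one new nonzero
coefficient, and it lowers $l/n$ by $tr_j-h_jt^2/2$. This quantity is therefore
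at most $\nu$ for all $t$, which gives
\begin{equation}\label{general}
|r_j|\le\sqrt{2\nu h_j}.
\end{equation}
So Theorem \ref{thm} holds for {\it every} design once $\sqrt{2\nu}$ is
replaced, in the hypothesis and in $L$, by $\sqrt{2\nu h}$ for any
$h\ge\max_{j\notin S}h_j$.

No case covered by the original argument is lost. Its stagewise lemma asserts
that refitting with covariate $j$ lowers the mean squared error by at least
$r_j^2$. When $r_j\ne0$ the actual reduction is $r_j^2/h_j$, so the assertion
holds only if $r_j=0$ or $h_j\le1$. In either case (\ref{general}) gives
(\ref{oracle}), and (\ref{bound}) follows as stated.

\section{Discussion}

The proof suggests a simple reading of the theorem. By convexity and
(\ref{oracle}), every $\bs{\beta}$ satisfies
$l(\bs{\beta})/n+\sqrt{2\nu}\,|\bs{\beta}_{S^c}|\ge l(\bs{\beta}^S)/n$. The
$\ell_0$ oracle is thus itself a weighted lasso, with penalty $0$ on $S$ and
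$\sqrt{2\nu}$ elsewhere. Taddy's condition on the weights asks us to penalize
more heavily than the oracle does off its support, and the bound measures the
price of penalizing at all on its support.

\begin{thebibliography}{99}

\bibitem[Bickel et al.(2009)]{brt}
Bickel, P.~J., Y.~Ritov, and A.~B. Tsybakov (2009).
Simultaneous analysis of Lasso and Dantzig selector.
{\it Annals of Statistics 37}, 1705--1732.

\bibitem[Blumensath and Davies(2008)]{bd}
Blumensath, T. and M.~E. Davies (2008).
Iterative thresholding for sparse approximations.
{\it Journal of Fourier Analysis and Applications 14}, 629--654.

\bibitem[Dalalyan et al.(2017)]{dhl}
Dalalyan, A.~S., M.~Hebiri, and J.~Lederer (2017).
On the prediction performance of the Lasso.
{\it Bernoulli 23}, 552--581. arXiv:1402.1700.

\bibitem[Hazimeh and Mazumder(2020)]{hm}
Hazimeh, H. and R.~Mazumder (2020).
Fast best subset selection: coordinate descent and local combinatorial
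optimization algorithms.
{\it Operations Research 68}, 1517--1537. arXiv:1803.01454.

\bibitem[Huang and Zhang(2012)]{hz}
Huang, J. and C.-H. Zhang (2012).
Estimation and selection via absolute penalized convex minimization and its
multistage adaptive applications.
{\it Journal of Machine Learning Research 13}, 1839--1864. arXiv:1112.6363.

\bibitem[Jiao et al.(2015)]{jjl}
Jiao, Y., B.~Jin, and X.~Lu (2015).
A primal dual active set with continuation algorithm for the
$\ell^0$-regularized optimization problem.
{\it Applied and Computational Harmonic Analysis 39}, 400--426.
arXiv:1403.0515.

\bibitem[Koltchinskii et al.(2011)]{klt}
Koltchinskii, V., K.~Lounici, and A.~B. Tsybakov (2011).
Nuclear-norm penalization and optimal rates for noisy low-rank matrix
completion.
{\it Annals of Statistics 39}, 2302--2329.

\bibitem[Sun and Zhang(2012)]{sz}
Sun, T. and C.-H. Zhang (2012).
Scaled sparse linear regression.
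{\it Biometrika 99}, 879--898.

\bibitem[Taddy(2017)]{taddy}
Taddy, M. (2017).
One-step estimator paths for concave regularization.
{\it Journal of Computational and Graphical Statistics 26}, 525--536.
arXiv:1308.5623.

\bibitem[Tibshirani(1996)]{tib}
Tibshirani, R. (1996).
Regression shrinkage and selection via the lasso.
{\it Journal of the Royal Statistical Society, Series B 58}, 267--288.

\bibitem[van de Geer(2017)]{vdg}
van de Geer, S. (2017).
Some exercises with the Lasso and its compatibility constant.
arXiv:1701.03326.

\bibitem[Zou(2006)]{zou}
Zou, H. (2006).
The adaptive lasso and its oracle properties.
{\it Journal of the American Statistical Association 101}, 1418--1429.

\bibitem[Zou and Li(2008)]{zouli}
Zou, H. and R.~Li (2008).
One-step sparse estimates in nonconcave penalized likelihood models.
{\it Annals of Statistics 36}, 1509--1533.

\end{thebibliography}

\end{document}
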